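\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correlating the Signs: Doubly Wild Refitting for Model-Free\\ Minimax Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wild refitting bounds the excess risk of a black-box predictor from above. We show that it can also prove minimax lower bounds for the unknown class that the black box searches. We compare the two wild predictors of Hu and Simchi-Levi with a third refit, whose random signs are weakly correlated with theirs. From $O(\log(1/\delta))$ such triples we compute a number that, with probability $1-\delta$, lower bounds the local minimax risk. Its validity requires no assumption on the training algorithm or the class, and the number of refits depends on neither the sample size nor the complexity of the class. For least squares over a convex class whose local Gaussian width is controlled by a positive power of the radius, the bound matches the minimax risk up to a constant factor. When the exponent is zero, every valid method can need exponentially many refits.
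\end{abstract}

\section{Introduction}
The training procedures in common use are often too complicated to analyze, but they can be rerun. Wild refitting \cite{W25} reruns the procedure on randomly perturbed labels to bound the error of the original fit. Hu and Simchi-Levi \cite{HS25} extend the method to convex losses by perturbing the derivative of the loss. They refit twice, with opposite signs, and add the two resulting optimisms to bound the excess risk.

An upper bound does not say whether a better training procedure would help. That question is settled by a minimax lower bound, which is normally proved by constructing exponentially many hard alternatives inside the model class. For an opaque model we know only the few members of the class that the black box has returned. Fano's inequality applied to $N$ such members gives a squared error of order at most $\sigma^2\log N$, whereas a linear model of dimension $d$ already has minimax risk $\sigma^2d$. This suggests the following question.

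\begin{center}
\emph{Can a few wild refits prove that the class behind a black box is hard for every learner,\\ when nothing is known about the class or the training algorithm?}
\end{center}

In this paper, we answer it affirmatively. The key is to compare the two wild predictors with each other, which the upper bound never does. Suppose that a third refit uses signs with a small correlation $t$ to those of the first wild predictor, and hence correlation $-t$ to those of the second. If its fitted values reveal which predictor is which, then they must carry order $1/t^2$ nats of information about the signs. For small $t$, this is more than a noisy sample can convey, so no learner can recover such a refit accurately.

Theorem~\ref{thm:valid} turns this argument into a lower bound that is valid for every black box. Theorem~\ref{thm:power} gives conditions under which the bound is large, and covers discontinuous procedures. Theorem~\ref{thm:tight} shows that it has the optimal order for regular convex classes. Theorem~\ref{thm:hard} shows that the range of regularity exponents in that result cannot be enlarged.

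\section{Related Works}
Three lines of research are relevant: refitting, minimax theory, and information contraction.

The refitting methods of \cite{W25,HS25}, and their extension to random design and small refits \cite{HS26}, give upper bounds on the risk of one predictor. We take the derivative perturbation and the opposite-sign pair from \cite{HS25}, but we use none of the risk bounds in these papers.

Minimax risks are classically characterized by metric entropy \cite{YB99,N23}, which requires a description of the class. The closest result to ours is that of Kur, Putterman and Rakhlin \cite{KPR23}. They show that the variance of convex least squares, or of any $O(1)$-Lipschitz estimator, is at most a constant times the minimax risk. An inequality of Klartag and Ordentlich \cite[Corollary 1.3]{KO24} makes this quantitative (see also \cite{LZ26}). It implies that, under Gaussian noise of variance $\sigma^2$, a class containing an $L$-Lipschitz image of a standard Gaussian vector, with total variance $V$, has minimax risk at least $\sigma^2V/(\sigma^2+L^2)$. When the black box is \emph{known} to be Lipschitz, this has better constants than our bound. However, finitely many refits cannot verify a Lipschitz condition, and without one the conclusion fails. For example, least squares over $\{v,-v\}$ on standard Gaussian labels has variance $|v|^2$, while the minimax risk tends to zero as $|v|\to\infty$. To our knowledge, Theorem~\ref{thm:valid} is the first bound of this kind that holds for arbitrary black boxes and can exceed the logarithmic limit above.

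That limit is a general one: distribution-free lower bounds on mutual information from $N$ independent samples are $O(\log N)$ \cite{MS20}. We avoid it because we choose the randomness given to the black box. The fact that detecting a correlation $t$ takes order $1/t^2$ bits comes from the study of the Gap-Hamming problem and of distributed correlation estimation \cite{IW03,HLPS19}. Our use of a noisy copy of the refit is analogous to the inner-product protocol of \cite{KNR99}. The proof of Theorem~\ref{thm:tight} adapts Pisier's device of isolating the linear part of a function by a signed combination of noise operators \cite{P80}. The proof of Theorem~\ref{thm:hard} hides random vertices outside a ball, as in oracle lower bounds for convex bodies \cite{BGKKLS01}.

\paragraph{Paper Structure:} Section~\ref{sec:model} defines the model, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:guar} states the guarantees. All proofs are in the appendices.

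\paragraph{Notations:} We identify a predictor $f$ with its vector of fitted values $(f(x_i))_{i\le n}$. We write $|\cdot|$ for the unnormalized Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_2=(\EE|U|^2)^{1/2}$ for a random vector $U$. The centered Euclidean ball of radius $u$ is $B(u)$, and $\cB_R(g)=\{f\in\cF:|f-g|\le R\}$. The standard normal distribution function is $\Phi$. The Gaussian width of $K\subset\RR^n$ is $\omega(K)=\EE\sup_{v\in K}\ip{G}{v}$, where $G\sim N(0,I_n)$.

\section{Model: Minimax Risk of an Opaque Class}\label{sec:model}
The covariates $x_1,\dots,x_n$ are fixed. A black box $\Alg$ is a measurable map from label vectors to predictors; if it is randomized, we fix its seed. We let $\cF\subset\RR^n$ be any set containing all of its outputs. Given the observed labels $y$, it returns $\hf=\Alg(y)$.

A lower bound must refer to a noise model. For $f\in\cF$, let $P_f=\bigotimes_iP_{i,f(x_i)}$ be the law of the labels when $f$ is the true predictor.

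\begin{assumption}\label{ass:noise}
For a known $\sigma>0$, we have $\KL(P_{i,z}\|P_{i,z'})\le (z-z')^2/(2\sigma^2)$ for all $i,z,z'$.
\end{assumption}

This holds for Gaussian noise with variances at least $\sigma^2$. It also holds for additive, possibly skewed, noise whose density satisfies $|(\log p)''|\le\sigma^{-2}$, and for logistic labels with $\sigma=2$. For $\mathcal G\subset\cF$, the \emph{minimax risk} is
\[
\Mm(\mathcal G):=\inf_{\check f}\ \sup_{f\in\mathcal G}\ \EE_{Y\sim P_f}|\check f(Y)-f|^2 .
\]
The infimum is over all learners, including those that know $\mathcal G$ and the label laws. As in \cite{HS25}, suppose that the loss $\ell(z,y)$ is $\alpha$-strongly convex in $z$ and that the true predictor minimizes the expected loss at every $x_i$. Then the fixed-design excess risk of $\check f$ is at least $\frac{\alpha}{2n}|\check f-f|^2$. The minimax excess risk is therefore at least $\frac{\alpha}{2n}\Mm(\mathcal G)$, so it suffices to bound $\Mm$.

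\section{Doubly Wild Refitting with a Correlated Probe}\label{sec:alg}
\paragraph{Perturbation Construction:} A multiplier vector $\xi$ is either uniform on $\{-1,1\}^n$ or standard Gaussian. Fix $a,b\in\RR^n$, which may depend on the data. Define wild labels $y(\xi)$ and the refit $T(\xi)$ by
\begin{equation}\label{eq:wild}
\ell_1'(\hf(x_i),y_i(\xi))=b_i-a_i\xi_i\quad(i\le n),\qquad T(\xi):=\Alg(y(\xi)).
\end{equation}
Here $\ell_1'$ is the derivative in the first argument. We assume that a measurable solution has been fixed; \cite{HS25} gives conditions for solvability. Let $a_i$ be a multiple of the pilot derivative. Then $b_i=\ell_1'(\hf(x_i),y_i)$ and $b_i=0$ give Schemes I and II of \cite{HS25} with equal scales, and $T(\xi),T(-\xi)$ are their two wild predictors.

\paragraph{Model Refitting:} We call $(\xi,\xi')$ \emph{$t$-correlated} if the pairs $(\xi_i,\xi_i')$ are independent with $\EE\xi_i\xi_i'=t$, and are either pairs of uniform signs or jointly standard Gaussian. Each trial of Algorithm~\ref{alg:main} computes two wild predictors from $\xi'$ and a \emph{probe} from $\xi$. Refits that fall far from an anchor $f_0$ are replaced by the anchor. For a radius $R$, we write
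\[
X(\xi):=(T(\xi)-f_0)\,\mathbf 1\{|T(\xi)-f_0|\le R\},\qquad D(\xi):=X(\xi)-X(-\xi).
\]

\begin{algorithm}[ht]
\caption{Doubly Wild Refitting with a Correlated Probe}\label{alg:main}
\begin{algorithmic}[1]
\Require The refit map $T$, the level $\sigma$, $\delta\in(0,1/2]$, and $\eta\in(0,1/4)$ (by default $\eta=1/8$).
\State Compute two refits $f_0,f_0'$ from independent multipliers.
\State Set $R=\sigma+2|f_0-f_0'|$, \ $t=\eta\sigma/R$, \ and $m=\lceil\log(1/\delta)/(2\eta^2)\rceil$.
\For{$j=1,\dots,m$}
\State Draw a fresh $t$-correlated pair $(\xi,\xi')$.
\State Compute the wild predictors $f^\diamond=T(\xi')$, $f^\sharp=T(-\xi')$ and the probe $T(\xi)$.
\State Record the score $S_j=\ip{X(\xi)}{D(\xi')}$.
\EndFor
\State Set $\widehat s=\sup\{s>0:\frac1m\sum_j\Phi(S_j/s)\ge\frac12+2\eta\}$, with $\sup\emptyset=0$.
\State Output $\hM=3\widehat s^{\,2}/(4\sigma^2)$, together with $f_0$ and $R$.
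\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm makes $3m+2$ refits. With the default $\eta$ and $\delta=0.05$, this is $290$ refits, whatever the size of the problem.
\end{remark}

\section{Statistical Guarantees}\label{sec:guar}
\subsection{Validity for Every Black Box}\label{sub:valid}
Let $S=\ip{X(\xi)}{D(\xi')}$ be the score of one trial. The following lemma converts a bias of $S$ towards positive values into a minimax lower bound.

\begin{lemma}\label{lem:key}
Fix $f_0\in\cF$ and $R\ge\sigma$, and let $t=\eta\sigma/R$. Under Assumption~\ref{ass:noise}, for every $s>0$,
\[
\EE\,\Phi(S/s)\ge\tfrac12+\eta\quad\Longrightarrow\quad \Mm(\cB_R(f_0))\ge\frac{3s^2}{4\sigma^2}.
\]
\end{lemma}

The second wild predictor is what calibrates this test. It makes $D$ an odd function, so the score would be exactly symmetric if the probe were independent of $\xi'$. The condition of the lemma concerns the mean of a bounded variable, which a few trials can check.

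\begin{theorem}\label{thm:valid}
Let Assumption~\ref{ass:noise} hold. For every black box, every dataset, every $a,b$, and either multiplier law, with probability at least $1-\delta$ over the trials,
\[
\hM\le\Mm(\cB_R(f_0))\le\Mm(\cF).
\]
\end{theorem}

The black box need not minimize anything, and $\cF$ need not be convex. There is no pilot error and no remainder term. The proof also shows that, on the same event, $\hM>0$ forces the black box to have at least $\exp(2R^2/\sigma^2)$ distinct outputs, although only $3m+2$ of them were seen.

\subsection{Size of the Certified Bound}\label{sub:power}
The bound is large when a fixed fraction of the variation of the refit is linear in the multipliers and is spread over many directions. For the untruncated refit, define the total variance and its linear part by
\[
V:=\EE|T(\xi)-\EE T(\xi)|^2,\qquad V_1:=\|\EE[T(\xi)\xi^\top]\|_F^2\le V.
\]
Given $f_0$ and $R$, define also $\overline V_1:=\|\EE[X(\xi)\xi^\top]\|_F^2$ and $Q:=\EE\ip{X(\xi)}{D(\xi'')}^2$, where $\xi''$ is an independent copy of $\xi$. Thus $Q$ is the variance of the score at zero correlation.

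\begin{theorem}\label{thm:power}
\begin{itemize}
\item[(a)] Consider any black box and either multiplier law, and condition on $f_0,R$. If $\eta\le\overline V_1^2/(20R^4)$ and $Q\le4\eta^2\sigma^2R^2$, then $\hM\ge\overline V_1^2/(100R^2)$ with probability at least $1-\delta$.
\item[(b)] Use Gaussian multipliers and $\eta=1/8$. Suppose that $V\ge\sigma^2$ and that $T$ is $L$-Lipschitz with $L\le\sigma V_1/(1000V)$. Then, with probability at least $1-\delta-3e^{-V/(625L^2)}$,
\[
\hM\ge\frac{V_1^2}{6000\,V}\qquad\text{and}\qquad R\le4\sqrt V .
\]
\end{itemize}
\end{theorem}

Part (a) applies to procedures that the Lipschitz bounds of Section 2 do not cover.

\begin{example}
Split the design into $k$ cells of odd size $p$. Let $\Alg$ be least squares over the functions that equal $h$ or $-h$ on each cell. Use sign multipliers, and choose $a,b$ so that $y(\xi)=\xi$. Then $T$ takes a majority vote in each cell, and $V=nh^2$. Assume $V\ge\sigma^2$. With probability at least $1-e^{-k/8}$, the refits $f_0,f_0'$ differ on at least a quarter of the cells. In that case $2\sqrt V\le R\le5\sqrt V$, no refit is truncated, and $Q=8ph^2V$. Moreover, $\overline V_1\ge2V/\pi$, because majority has degree-one weight at least $2/\pi$ \cite{O14}. Take $\eta$ to be a small universal constant. If $ph^2\le2\eta^2\sigma^2$, part (a) gives $\hM\ge cV$ for a universal $c>0$. This is the right order, since the zero estimator shows that $\Mm(\cF)\le V$.
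\end{example}

\subsection{Matching the Minimax Risk}\label{sub:tight}
We next show that the hypotheses of Theorem~\ref{thm:power}(b) follow from the geometry of the class alone. The algorithm is not told this geometry.

\begin{definition}
Let $q\in[0,1]$, $C_0\ge1$ and $r\ge\sigma$. A closed convex class $\cF$ is \emph{$(q,C_0,r)$-regular at $f^*\in\cF$} if
\begin{align}
\sigma\,\omega\big((\cF-\cF)\cap B(u)\big)&\le C_0r^2(u/r)^q\quad\text{for all }0<u\le r,\label{eq:up}\\
\sigma\,\omega\big((\cF-f^*)\cap B(r)\big)&\ge r^2/C_0.\label{eq:low}
\end{align}
\end{definition}

Here $r$ is the usual critical radius. A linear space of dimension $d$ is regular with $q=1$ and $r^2=\sigma^2d$. By Dudley's bound, a covering entropy of order $u^{-p}$ with $p<2$ corresponds to $q=1-p/2$. Thus $q>0$ is the Donsker regime, which includes H\"older balls whose smoothness exceeds half the dimension.

We consider losses $\ell(z,y)=\Lambda(z)-yz+\Lambda_0(y)$ with $0<\alpha\le\Lambda''\le\beta$, which include the squared loss. We draw $\zeta\sim N(0,I_n)$ once and, for a scale $\rho\in(0,1)$, use in \eqref{eq:wild}
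\begin{equation}\label{eq:frozen}
a_i=\alpha\sigma\rho,\qquad b=-\alpha\sigma\sqrt{1-\rho^2}\,\zeta .
\end{equation}
Most of the perturbation is therefore frozen across the refits, as the original noise is in Scheme I. This keeps the refit at the critical radius while making its Lipschitz constant small.

\begin{theorem}\label{thm:tight}
Let $\Alg$ be empirical risk minimization with such a loss over a class that is $(q,C_0,r)$-regular at $f^*$, with $q>0$. There are $\rho_0,c>0$, depending only on $q$, $C_0$ and $\beta/\alpha$, with the following property. Fix any dataset for which $|\hf-f^*|\le9C_0r$. Run Algorithm~\ref{alg:main} with Gaussian multipliers, $\eta=1/8$, and \eqref{eq:frozen} with $\rho\le\rho_0$. Then, with probability at least $1-\delta-6e^{-c\rho^2r^2/\sigma^2}$,
\[
\hM\ge c\rho^2r^2\qquad\text{and}\qquad \cB_R(f_0)\subset\cB_{19C_0r}(f^*).
\]
For the squared loss and $P_f=N(f,\sigma^2I_n)$, a dataset drawn from $P_{f^*}$ satisfies the condition on $\hf$ with probability at least $1-e^{-r^2/(2\sigma^2)}$. In that model, $\sup_{f\in\cF}\EE_f|\hf-f|^2\le64C_0^2r^2$.
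\end{theorem}

Combining Theorems~\ref{thm:valid} and~\ref{thm:tight} in the Gaussian model gives, with high probability,
\[
c\rho^2r^2\le\hM\le\Mm(\cF)\le\sup_{f\in\cF}\EE_f|\hf-f|^2\le64C_0^2r^2 .
\]
So $O(\log(1/\delta))$ refits determine the minimax risk up to a constant factor, and the lower bound remains valid if the regularity assumption is false. When $\rho_0$ is unknown, one can try $\rho=2^{-j}$ at level $\delta2^{-j}$ for several $j\ge1$. The largest output is still a valid bound on $\Mm(\cF)$.

The condition $q>0$ cannot be removed, for our algorithm or for any other.

\begin{theorem}\label{thm:hard}
Let $P_f=N(f,\sigma^2I_n)$ and $f^*=0$. Let $n$ exceed a universal constant, and put $r^2=\sigma^2\sqrt n/4$. Consider any randomized procedure that sees the data and makes at most $N$ adaptive calls, with arbitrary labels, to least squares over $\cF$. Suppose that its output satisfies $\PP(\hM\le\Mm(\cF))\ge1-\delta$ for every compact convex $\cF\ni0$. Then there is a class $\cF$, which is $(0,16,r)$-regular at $0$, such that
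\[
\Mm(\cF)\ge r^2/8\qquad\text{but}\qquad\PP(\hM>\sigma^2)\le\delta+5Ne^{-4r^2/\sigma^2}.
\]
\end{theorem}

The class in this theorem has diameter $2r$, so least squares is minimax rate optimal on it. Even so, certifying more than the trivial level $\sigma^2$ takes exponentially many refits.

\section{Discussion}
Doubly wild refitting was designed to show that one predictor is good. With a weakly correlated probe, it also shows that no learner can be uniformly much better nearby. Validity holds for every black box. For convex classes, a bounded number of refits attains the optimal order at every positive regularity exponent, and can fail to do so at exponent zero.

The result has limitations. The noise level $\sigma$ must be supplied. Our constants are conservative, and we have not tested the method on trained models. The bound may be zero for a black box that responds chaotically to its labels. It would be interesting to find geometric conditions on nonconvex classes, such as neural networks, that imply the hypotheses of Theorem~\ref{thm:power}(a), and to treat random design.

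\begin{thebibliography}{99}\small
\bibitem{AG76} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 1976.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{BGKKLS01} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
\bibitem{G75} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem{HLPS19} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem{HS25} H. Hu and D. Simchi-Levi. Perturbing the derivative: Doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv preprint, November 2025.
\bibitem{HS26} H. Hu and D. Simchi-Levi. Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218, 2026.
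\bibitem{IW03} P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. \emph{FOCS}, 2003.
\bibitem{KO24} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem{KNR99} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{KPR23} G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.
\bibitem{LZ26} S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
\bibitem{M90} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.
\bibitem{MS20} D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.
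\bibitem{N23} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{O14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{P80} G. Pisier. Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 1980.
\bibitem{PW25} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge, 2025.
\bibitem{W25} M. J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.
\bibitem{YB99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\end{thebibliography}

\appendix
\section{Useful Mathematical Tools}
Logarithms are natural. Besides the inequalities of Hoeffding, Pinsker and Fano, we use the following published results.

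\begin{lemma}[Information bounds \cite{AG76,G75,PW25}]\label{lem:info}
If $(\xi,\xi')$ is $t$-correlated and $M$ is independent of $\xi'$ given $\xi$, then $I(\xi';M)\le t^2I(\xi;M)$. Also, for any random variables $A,B,C$ and any kernel $\mathsf Q_{B|C}$, we have $I(A;B\mid C)\le\EE\,\KL(P_{B|A,C}\|\mathsf Q_{B|C})$.
\end{lemma}

\begin{lemma}[Massart \cite{M90}]\label{lem:dkw}
Let $F_m$ be the empirical distribution function of $m$ independent draws from $F$. If $e^{-2m\eta^2}\le1/2$, then $\PP(\sup_x(F(x)-F_m(x))>\eta)\le e^{-2m\eta^2}$.
\end{lemma}

\begin{lemma}[Gaussian inequalities \cite{BLM13}]\label{lem:gauss}
Let $G$ be standard Gaussian. For locally Lipschitz $h$ with $h(G)$ square integrable, $\mathrm{Var}\,h(G)\le\EE|\nabla h(G)|^2$. If $h$ is $L$-Lipschitz, then $\PP(h(G)-\EE h(G)>u)\le e^{-u^2/(2L^2)}$ for $u>0$.
\end{lemma}

\begin{lemma}[Walsh and Hermite expansions \cite{O14}]\label{lem:chaos}
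A square-integrable, vector-valued function of $\xi$ has an orthogonal expansion $h=\sum_{l\ge0}h_l$ by degree. It satisfies $h_0=\EE h$, $h_1(\xi)=\EE[h(\xi)\xi^\top]\xi$, and $h_l(-\xi)=(-1)^lh_l(\xi)$. For a $t$-correlated pair,
\[
(\mathsf P_th)(\xi):=\EE[h(\xi')\mid\xi]=\sum_{l\ge0}t^lh_l(\xi).
\]
\end{lemma}

\section{Proofs in Section \ref{sec:guar}}
\subsection{Proofs in Subsection \ref{sub:valid}}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\theta=f_0+X(\xi)$, which lies in $\cB_R(f_0)$. Given $(\xi,\xi')$, draw $Y\sim P_\theta$. Fix a learner $\check f$, and let $\Delta=\EE|\check f(Y)-\theta|^2$ be its Bayes risk. Any internal randomness of the learner may be included in $Y$. It suffices to prove $\Delta\ge3s^2/(4\sigma^2)$. Put
\[
\gamma=\frac{s}{2R},\qquad M=X(\xi)+\gamma Z,
\]
where $Z\sim N(0,I_n)$ is independent of everything else. We bound $I(\xi;M)$ from both sides.

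For the upper bound, apply the second part of Lemma~\ref{lem:info} twice. Comparing the law of $Y$ with $P_{f_0}$ and using Assumption~\ref{ass:noise} gives $I(\xi;Y)\le R^2/(2\sigma^2)$. Comparing the law of $M$ with $N(\check f(Y)-f_0,\gamma^2I_n)$ gives $I(\xi;M\mid Y)\le\Delta/(2\gamma^2)$. Hence
\begin{equation}\label{eq:Iup}
I(\xi;M)\le I(\xi;Y)+I(\xi;M\mid Y)\le\frac{R^2}{2\sigma^2}+\frac{\Delta}{2\gamma^2}.
\end{equation}

For the lower bound, note that $|D|\le2R$. Let $Z_0\sim N(0,1)$ be independent of everything else, and consider the statistic
\[
\Gamma=\ip{M}{D(\xi')}+\gamma\sqrt{4R^2-|D(\xi')|^2}\;Z_0 .
\]
Under the joint law of $(M,\xi')$, the conditional law of $\Gamma$ given $(\xi,\xi')$ is $N(S,s^2)$. Therefore $\PP(\Gamma>0)=\EE\Phi(S/s)\ge\frac12+\eta$. Under the product of the marginals, the map $(\xi',Z_0)\mapsto(-\xi',-Z_0)$ preserves the law and changes the sign of $\Gamma$, because $D$ is odd. There, $\PP(\Gamma>0)\le\frac12$. The two laws are thus at total variation distance at least $\eta$, and Pinsker's inequality gives $I(\xi';M)\ge2\eta^2$. By Lemma~\ref{lem:info},
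\begin{equation}\label{eq:Ilow}
I(\xi;M)\ge\frac{2\eta^2}{t^2}=\frac{2R^2}{\sigma^2}.
\end{equation}
Combining \eqref{eq:Iup} and \eqref{eq:Ilow} gives $\Delta\ge3\gamma^2R^2/\sigma^2=3s^2/(4\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Condition on the data, $a$, $b$, $f_0$ and $R$. The scores are then independent with a common distribution function $F$. Let $F_m$ be their empirical distribution function and $Z_0\sim N(0,1)$. By Lemma~\ref{lem:dkw}, with probability at least $1-\delta$, simultaneously for all $s>0$,
\[
\frac1m\sum_{j}\Phi(S_j/s)-\EE\Phi(S/s)=\EE_{Z_0}\big[F(sZ_0)-F_m(sZ_0)\big]\le\eta .
\]
On this event, every $s$ in the set defining $\widehat s$ satisfies the hypothesis of Lemma~\ref{lem:key}. Taking the supremum over these $s$ proves the theorem. If the set is nonempty, \eqref{eq:Ilow} also shows that $X(\xi)$ has entropy at least $2R^2/\sigma^2$, which gives the count of outputs stated after the theorem.
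\end{proof}

\subsection{Proofs in Subsection \ref{sub:power}}
\begin{proof}[Proof of Theorem \ref{thm:power}]
Condition on $f_0$ and $R$. By Hoeffding's inequality, for any fixed $s>0$,
\begin{equation}\label{eq:hoef}
\EE\Phi(S/s)\ge\tfrac12+3\eta\quad\Longrightarrow\quad\PP(\widehat s\ge s)\ge1-\delta .
\end{equation}

\emph{Part (a).} Lemma~\ref{lem:chaos} gives
\[
\EE S=2\sum_{l\text{ odd}}t^l\|X_l\|_2^2\ge2t\overline V_1 .
\]
Next, $S^2$ is the Frobenius inner product of $XX^\top$, evaluated at $\xi$, and $DD^\top$, evaluated at $\xi'$. Expand its expectation by degree. The term of degree zero is $Q$. The term of degree one vanishes, because $DD^\top$ is even. By Cauchy--Schwarz, the remaining terms sum to at most $t^2\cdot R^2\cdot4R^2$. Since $Q\le4\eta^2\sigma^2R^2=4t^2R^4$, we get $\EE S^2\le8t^2R^4$.

As $|\Phi''|\le1/4$, we have $\Phi(x)\ge\frac12+x/\sqrt{2\pi}-x^2/8$ for all $x$. With $s=\sigma\overline V_1/(8R)$, this yields
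\[
\EE\Phi(S/s)-\frac12\ge\frac{2t\overline V_1}{\sqrt{2\pi}\,s}-\frac{t^2R^4}{s^2}
=\frac{16\eta}{\sqrt{2\pi}}-\frac{64\eta^2R^4}{\overline V_1^2}\ge6.3\eta-3.2\eta>3\eta .
\]
By \eqref{eq:hoef}, $\hM\ge3\overline V_1^2/(256R^2)$ with probability at least $1-\delta$.

\emph{Part (b).} Let $\mu=\EE T(\xi)$. The hypotheses imply $L\le\sqrt V/1000$. The distance $|f_0-f_0'|$ is a $\sqrt2L$-Lipschitz function of the two multipliers, with second moment $2V$. By Lemma~\ref{lem:gauss}, its mean lies in $[1.41\sqrt V,1.42\sqrt V]$. The function $|T-\mu|$ is $L$-Lipschitz with mean at most $\sqrt V$. By Gaussian concentration, with probability at least $1-3e^{-V/(625L^2)}$,
\[
1.3\sqrt V\le|f_0-f_0'|\le1.5\sqrt V,\qquad|f_0-\mu|\le1.1\sqrt V .
\]
Fix such $f_0,f_0'$. Then $2.6\sqrt V\le R\le4\sqrt V$ and $t\ge\sigma/(32\sqrt V)$.

Consider the untruncated score $\widetilde S=\ip{T(\xi)-f_0}{T(\xi')-T(-\xi')}$. As in part (a), $\EE\widetilde S\ge2tV_1$. Write $\xi'=t\xi+\sqrt{1-t^2}\,\xi''$ with $\xi''$ independent of $\xi$. The gradient of $\widetilde S$ in $(\xi,\xi'')$ has norm at most
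\[
L|T(\xi')-T(-\xi')|+2L|T(\xi)-f_0| .
\]
By Lemma~\ref{lem:gauss}, the standard deviation of $\widetilde S$ is at most $2L\sqrt V+2L\sqrt{2.21V}\le5L\sqrt V$. Chebyshev's inequality gives
\[
\PP(\widetilde S<tV_1)\le\frac{25L^2V}{t^2V_1^2}\le25600\Big(\frac{LV}{\sigma V_1}\Big)^2\le0.0256 .
\]
A refit is truncated only if it is farther than $1.5\sqrt V$ from $\mu$. By Chebyshev's inequality, this has probability at most $4L^2/V\le4\cdot10^{-6}$ for each of the three refits in a trial. Hence $\PP(S\ge tV_1)\ge0.97$.

For $s=tV_1/2=\sigma V_1/(16R)$, we obtain $\EE\Phi(S/s)\ge0.97\,\Phi(2)>7/8=\frac12+3\eta$. By \eqref{eq:hoef}, with conditional probability at least $1-\delta$,
\[
\hM\ge\frac{3V_1^2}{1024R^2}\ge\frac{V_1^2}{6000V}.\qedhere
\]
\end{proof}

\subsection{Proofs in Subsection \ref{sub:tight}}
\begin{proof}[Proof of Theorem \ref{thm:tight}]
Measure all fitted values in units of $\sigma$, so that $\sigma=1$ and $r\ge1$. Put $\lambda=\beta/\alpha$ and $K=\cF-\hf$, a closed convex set containing $0$. With $\hf_i=\hf(x_i)$, define
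\[
H(v)=\frac1\alpha\sum_i\big[\Lambda(\hf_i+v_i)-\Lambda(\hf_i)-\Lambda'(\hf_i)v_i\big],\qquad
\Pi(x)=\arg\max_{v\in K}\{\ip{x}{v}-H(v)\}.
\]
The wild labels are $y_i(\xi)=\Lambda'(\hf_i)-b_i+a_i\xi_i$. Therefore
\[
T(\xi)=\hf+\Pi(G),\qquad G=\sqrt{1-\rho^2}\,\zeta+\rho\xi\sim N(0,I_n).
\]
The function $H$ is $1$-strongly convex, and $|v|^2/2\le H(v)\le\lambda|v|^2/2$. So $\Pi$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $J$ is almost everywhere symmetric with $0\preceq J\preceq I$, and thus $\|J\|_F^2\le\operatorname{tr}J$. By Gaussian integration by parts,
\[
A:=\EE[\Pi(G)G^\top]=\EE J(G),\qquad\tau:=\EE\ip{G}{\Pi(G)}=\operatorname{tr}A .
\]
We use two lemmas, proved in Appendix~\ref{app:lemmas}. The first locates the optimism $\tau$. The second shows that a fixed fraction of it comes from a linear response of order one.

\begin{lemma}\label{lem:opt}
We have $\|\Pi(G)\|_2\le8C_0r$ and $\tau\le32C_0^2r^2$; these two bounds use only \eqref{eq:up}. Moreover, $\tau\ge r^2/(200\lambda C_0^4)$.
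\end{lemma}

\begin{lemma}\label{lem:lin}
There is $c_1\in(0,1)$, depending only on $q,C_0,\lambda$, such that $\|A\|_F\ge c_1r$.
\end{lemma}

For fixed $\zeta$, the map $T$ is $\rho$-Lipschitz. Write $V(\zeta)$ and $V_1(\zeta)$ for its total and linear variance. The square root of each is a seminorm of $T$ dominated by the $L^2$ norm. Since $\Pi$ is $1$-Lipschitz, both square roots are $1$-Lipschitz functions of $\zeta$. By Lemmas~\ref{lem:gauss} and~\ref{lem:opt},
\[
\EE V(\zeta)\le\rho^2\,\EE\|J(G)\|_F^2\le\rho^2\tau\le32C_0^2\rho^2r^2 .
\]
Also, $\EE_\xi[T(\xi)\xi^\top]=\rho\,\EE_\xi J(G)$ has mean $\rho A$ over $\zeta$. By Jensen's inequality and Lemma~\ref{lem:lin},
\[
\EE\sqrt{V_1(\zeta)}\ge\rho\|A\|_F\ge c_1\rho r .
\]
Gaussian concentration now shows that, with probability at least $1-2e^{-c_1^2\rho^2r^2/8}$,
\[
\sqrt{V_1(\zeta)}\ge c_1\rho r/2,\qquad\sqrt{V(\zeta)}\le7C_0\rho r .
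\]
On this event, $V_1/V\ge\kappa:=c_1^2/(196C_0^2)$. The point of freezing $\zeta$ is that $\kappa$ does not depend on $\rho$.

Set $\rho_0=\kappa/1000$ and $c=\kappa c_1^2/24000$. If $\rho r<2/c_1$, the claimed probability is negative and there is nothing to prove. Otherwise $V\ge V_1\ge1$, and Theorem~\ref{thm:power}(b) applies with $L=\rho$. Except with probability $\delta+3e^{-c_1^2r^2/2500}$, it gives
\[
\hM\ge\frac{\kappa V_1}{6000}\ge c\rho^2r^2,\qquad R\le28C_0\rho r\le r .
\]
Finally, $f_0-\hf$ has the law of $\Pi(G)$. By Lemmas~\ref{lem:gauss} and~\ref{lem:opt}, $|f_0-\hf|\le9C_0r$ except with probability $e^{-r^2/2}$. The triangle inequality gives $\cB_R(f_0)\subset\cB_{19C_0r}(f^*)$. Each of the six exponential terms is at most $e^{-c\rho^2r^2}$, which proves the first claim.

For the squared loss and data drawn from $N(f,I_n)$, the error $\hf-f$ has the law of $\Pi(G)$ with $K=\cF-f$. Condition \eqref{eq:up} does not depend on the center. So the first bound of Lemma~\ref{lem:opt} gives $\EE_f|\hf-f|^2\le64C_0^2r^2$ for every $f\in\cF$, and Lemma~\ref{lem:gauss} gives the stated tail bound.
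\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $k=\lceil e^{\sqrt n}\rceil$, and let $v_1,\dots,v_k$ be independent uniform unit vectors. Define
\[
\cF_0=B(\sigma),\qquad\cF_1=\operatorname{conv}\big(\cF_0\cup\{\pm rv_1,\dots,\pm rv_k\}\big).
\]
We use the spherical cap bound $\PP(\ip{u}{v_j}>x)\le e^{-nx^2/2}$, valid for unit $u$ and $x>0$.

\emph{Indistinguishability.} Consider a query $y$. If $|y|\le\sigma$, both classes return $y$. Otherwise put $u=y/|y|$, and suppose that $r|\ip{u}{v_j}|\le\sigma$ for all $j$. Then $\cF_1$ lies in the half-space $\{z:\ip{u}{z}\le\sigma\}$, so both classes return $\sigma u$.

Run the procedure on $\cF_0$. Its queries are independent of the $v_j$. Using the same data and internal randomness, the run on $\cF_1$ is therefore identical except with probability
\[
2Nk\,e^{-n\sigma^2/(2r^2)}=2Nk\,e^{-2\sqrt n}\le4Ne^{-\sqrt n}.
\]
For large $n$, the event that $\ip{v_j}{v_l}\le1/2$ for all $j\ne l$ has probability at least $1-k^2e^{-n/8}\ge4/5$. Hence we can fix vectors in this event for which the two runs differ with probability at most $5Ne^{-\sqrt n}$. Since $\Mm(\cF_0)\le\sigma^2$, validity on $\cF_0$ implies that, on $\cF_1$,
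\[
\PP(\hM>\sigma^2)\le\delta+5Ne^{-\sqrt n},\qquad\text{where }\sqrt n=4r^2/\sigma^2 .
\]

\emph{Hardness.} The points $rv_j$ are $r$-separated, and $\KL(P_{rv_j}\|P_0)=\sqrt n/8$. By Fano's inequality, every test among them has average error at least $1-(\sqrt n/8+\log2)/\sqrt n\ge1/2$. Hence $\Mm(\cF_1)\ge\frac12(r/2)^2=r^2/8$.

\emph{Regularity.} We have $B(\sigma)\subset\cF_1\subset B(r)$, so $\sigma\omega(\cF_1\cap B(r))\ge\sigma^2\sqrt n/2=2r^2$. Also,
\[
\sigma\omega(\cF_1-\cF_1)\le2\sigma^2\sqrt n+2\sigma r\sqrt{2\log(2k)}\le16r^2 .
\]
These are \eqref{eq:low} and \eqref{eq:up} with $q=0$ and $C_0=16$.
\end{proof}

\section{Proofs of the Lemmas in Appendix B}\label{app:lemmas}
We keep the notation from the proof of Theorem~\ref{thm:tight}, and put $\psi(x)=\max\{x^q,x\}$. Both proofs use the following inequality. If $U$ is a random vector with values in $K-K$ and $\|U\|_2\le u$ for some $u>0$, then
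\begin{equation}\label{eq:width}
\EE\ip{G}{U}\le4C_0r^2\,\psi(u/r).
\end{equation}
To prove it, let $Z_u=\sup\{\ip{G}{v}:v\in(K-K)\cap B(u)\}\ge0$. The set $K-K=\cF-\cF$ is convex and contains $0$. Hence $\ip{G}{U}\le(1+|U|/u)Z_u$, and Cauchy--Schwarz gives $\EE\ip{G}{U}\le2\|Z_u\|_2$. Convexity also gives $Z_u\le(u/r)Z_r$ for $u\ge r$. So \eqref{eq:up} implies $\EE Z_u\le C_0r^2\psi(u/r)$ for all $u>0$. By Lemma~\ref{lem:gauss}, the standard deviation of $Z_u$ is at most $u$, and $u\le r^2\psi(u/r)$ because $r\ge1$. This proves \eqref{eq:width}.

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Since $0\in K$, we have $H(\Pi(G))\le\ip{G}{\Pi(G)}$. Let $u=\|\Pi(G)\|_2$. As $K\subset K-K$, inequality \eqref{eq:width} gives
\[
u^2/2\le\tau\le4C_0r^2\psi(u/r).
\]
Either $u\le r$, or the right-hand side equals $4C_0ru$. In both cases $u\le8C_0r$, and so $\tau\le32C_0^2r^2$.

For the lower bound, $K\cap B(10C_0r)$ contains a translate of $(\cF-f^*)\cap B(r)$, because $|\hf-f^*|\le9C_0r$. Gaussian width is translation invariant. By \eqref{eq:low} and by shrinking towards $0$,
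\[
\omega(K\cap B(w))\ge\frac{wr}{10C_0^2}\qquad\text{for }0<w\le10C_0r .
\]
Since $H\ge0$, the definition of $\Pi$ gives
\[
\tau\ge\EE\max_{v\in K}\{\ip{G}{v}-H(v)\}\ge\frac{wr}{10C_0^2}-\frac{\lambda w^2}{2}.
\]
Taking $w=r/(10\lambda C_0^2)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We construct a vector in $K-K$ that keeps the linear part of $\Pi$ and suppresses all other parts. Let $k=\lceil2/q\rceil$. Since the Vandermonde matrix is invertible, there are numbers $e_0,\dots,e_k$ with
\[
\sum_{j=0}^ke_j(j/k)^l=\mathbf 1\{l=1\}\qquad(l=0,\dots,k),
\]
where $0^0=1$. Put $E=\sum_j|e_j|$, which is at least $1$ and depends only on $q$. Define
\[
s=\frac{1}{8000E\lambda C_0^6},\qquad U=\frac2E\sum_{j=0}^ke_j\,(\mathsf P_{js/k}\Pi)(G).
\]
Each $\mathsf P_{js/k}\Pi$ takes values in the closed convex set $K$. Because $\sum_je_j=0$, the positive weights $2e_j/E$ sum to $1$ and the negative ones sum to $-1$. Hence $U\in K-K$.

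By Lemma~\ref{lem:chaos}, the degree-$l$ part of $U$ is that of $\Pi$ multiplied by $\frac2Es^l\sum_je_j(j/k)^l$. This factor equals $2s/E$ for $l=1$ and vanishes for every other $l\le k$. For $l>k$, its absolute value is at most $2s^k$. Together with Lemma~\ref{lem:opt}, this gives
\[
\EE\ip{G}{U}=\frac{2s\tau}{E},\qquad\|U\|_2\le2\|A\|_F+16C_0s^kr .
\]
Suppose that $\|A\|_F<s^kr$. Then $\|U\|_2\le18C_0s^kr$. Since $kq\ge2$, we have $\psi(18C_0s^k)\le18C_0s^{kq}\le18C_0s^2$. So \eqref{eq:width} yields
\[
\frac{2s\tau}{E}\le72C_0^2r^2s^2 .
\]
With $\tau\ge r^2/(200\lambda C_0^4)$, this forces $s\ge1/(7200E\lambda C_0^6)$, contradicting the choice of $s$. The lemma therefore holds with $c_1=s^k$.
\end{proof}

\end{document}
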